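# Optimal guaranteed sampling intervals for self-triggered, event-triggered and random sampling based on hybrid Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) for nonlinear systems can be designed from finitely many parameter sets for a hybrid Lyapunov function. It produces long sampling intervals in simulations, but only its fall-back interval is guaranteed. We determine the supremal average sampling interval that can be guaranteed from such parameter sets. The sets are assumed to hold globally and to share the Lyapunov function, the error function and the error growth rate. Guarantees must be uniform over all loops that satisfy them.

The answer consists of two explicit numbers $T_S\le T_E$. Deterministic STC that knows the plant only through the Lyapunov data has the limit $T_S$, whatever its memory, and fixed schedules have the same limit. Event-triggered control has the limit $T_E$, and knowing the plant does not raise it. Independent random intervals, drawn without any measurement, stabilize almost surely with means arbitrarily close to $T_E$. Under a mild bound on the decay rates, $T_E\le 2T_S$, and for each $T>T_E$ a single planar loop defeats every sampling sequence with average interval at least $T$.

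## I. Introduction

Event-triggered control (ETC) and self-triggered control (STC) aim to stabilize a plant with few samples. Dynamic variables that record past behavior were introduced for ETC in [1] and for nonlinear STC by Hertneck and Allgöwer [2], [3]. The mechanism of [2] does not evaluate a plant model. It stores several parameter sets for the hybrid Lyapunov inequalities of [4], [5], some with negative decay rates as in [6]. At each sample, it compares the Lyapunov function with its moving average and selects the set that permits the longest interval.

The observed intervals are much longer than the guaranteed ones. A network designer, however, has to reserve bandwidth according to the guarantee. We therefore ask: *which average sampling interval can be guaranteed from the parameter sets, and does memory, monitoring or a plant model increase it?*

Several sufficient conditions are known. The bound of [4], [5] was improved in [7] by a more general hybrid Lyapunov function. In [8], [9], long intervals are compensated by short ones. Random intervals are analyzed in [10], [11]. On the side of optimality, near-maximal average intervals for a known linear plant are computed in [12]. The closest impossibility result is [13], which shows under technical assumptions that ETC cannot improve both the gain and the rate of optimal periodic $h_\infty$ control of a linear plant. To our knowledge, the question above has not been answered even for one parameter set.

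We answer it for any finite number of global parameter sets with common $V$, $W$ and $L$. For uniform guarantees, memory gives deterministic STC no advantage over a fixed schedule. Monitoring the Lyapunov function can give an advantage, and we characterize when it does. Random sampling achieves the same advantage almost surely. The upper bounds are proved by constructing zero-order-hold loops. The optimal values can exceed, by an arbitrarily large factor, what can be certified by using one parameter set per interval.

Section II defines the problem and Section III derives bounds for one interval. Section IV contains the mechanisms and the main results. Examples and an outlook follow in Sections V and VI, and the proofs are in the Appendix.

### Notation and definitions

We write $a_+=\max\{a,0\}$, componentwise for vectors, and $\|\cdot\|$ for the Euclidean norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Smooth means $C^\infty$.

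## II. Setup

Consider sampling instants $0=t_0<t_1<\dots$ and a loop

$$\dot x=f(x,e),\qquad e=\hat x-x,\qquad \hat x(t)=x(t_j)\quad\text{for } t\in[t_j,t_{j+1}),\tag{1}$$

with $f$ locally Lipschitz. Every such $f$ fits the setup of [2]: take the plant $\dot x=f(x,\hat u-x)$ and the controller $u=x$.

Fix $L\ge0$ and parameter sets $(\epsilon_i,\gamma_i)$, $i=1,\dots,n$, with $\gamma_i>0$ and $\epsilon_1=\max_i\epsilon_i>0$. The other $\epsilon_i$ may be negative.

**Assumption 1.** There are locally Lipschitz functions $V(x)$ and $W(e)$, each bounded above and below by $\mathcal K_\infty$ functions of the norm, and continuous functions $H_i\ge0$, such that for every $i$

$$\langle\nabla W(e),-f(x,e)\rangle\le LW(e)+H_i(x,e)\tag{2}$$

for all $x$ and almost all $e$, and

$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon_iV(x)-H_i^2(x,e)+\gamma_i^2W^2(e)\tag{3}$$

for all $e$ and almost all $x$.

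This is the global form of [2, Assumption 1], with $W$ and $L$ common to all sets and with $L=0$ allowed. It covers the systematic choice $W=\|e\|$, $H_i=\|f\|$ suggested there. Let $\mathcal P$ be the class of all triples $(f,V,W)$, of any dimension, that satisfy it.

A *mechanism* assigns a sampling sequence to each member of $\mathcal P$ and each initial state. It may use $f$. We call it a *certificate-based STC mechanism* if $t_{j+1}$ is a deterministic function of the parameters, the functions $V,W$, and the samples $x(t_0),\dots,x(t_j)$. This includes the mechanism of [2] with any filter. Let $N(t)$ be the number of samples in $[0,t]$.

**Definition 1.** A mechanism *guarantees* $T>0$ if there are $\beta\in\mathcal{KL}$ and $N_0$ such that

$$V(x(t))\le\beta(V(x(0)),t),\qquad N(t)\le N_0+t/T\tag{4}$$

for all members of $\mathcal P$, all initial states and all $t\ge0$.

The mechanism of [2], initialized as in [2, Remark 1], guarantees its fall-back interval in this sense. That interval is slightly below $T_{\max}(\gamma_i,L+\epsilon_i/2)$ for a set with $\epsilon_i>0$, where

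$$T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{dp}{p^2+2\Lambda p+\gamma^2}.$$

## III. Preliminaries

For $r,\mu\ge0$, define

$$k(r)=\min_i(\gamma_i^2r-\epsilon_i),\qquad q_\mu=(\mu/2-L)_+,$$

$$\bar\mu=\sup\{\mu\ge0:\ k(r)-q_\mu^2r\ge\mu\text{ for some }r>0\}.$$

Then $2(L+\min_i\gamma_i)\le\bar\mu\le2(L+\gamma_1)$. For $\mu\in[0,\bar\mu)$ and $p\ge0$, let

$$R_\mu(p)=\max_{i:\ \mu+\epsilon_i>0}\ \frac{\mu+\epsilon_i}{p^2+(2L-\mu)p+\gamma_i^2},\tag{5}$$

and let $i(p)$ be a piecewise constant choice of maximizer. We omit the index $\mu$ when it is fixed.

**Lemma 1.** Every index in (5) satisfies $\gamma_i>q$, and its denominator is positive. The function $R$ is continuous, piecewise rational and $O(p^{-2})$. It is a decreasing function of $|p-q|$ and is nondecreasing in $\mu$. Moreover, $k(R(p))=\gamma_{i(p)}^2R(p)-\epsilon_{i(p)}$.

*Proof.* See Appendix A.

Put $D_i(p)=p^2+(2L+\epsilon_i)p+\gamma_i^2$ and

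$$\omega_\mu(p)=\frac{R(p)}{1+pR(p)}=\frac{\mu+\epsilon_{i(p)}}{D_{i(p)}(p)},\qquad \vartheta_\mu(p)=\int_p^\infty\frac{ds}{D_{i(s)}(s)},$$

$$\Psi_\mu(p)=\int_p^\infty\omega(s)\,ds+\log(1+pR(p)).$$

Since $\Psi'=pR'/(1+pR)$, the function $\Psi$ has its maximum at $q$. Two of its values will matter:

$$J_S(\mu)=\Psi_\mu(0),\qquad J_E(\mu)=\Psi_\mu(q_\mu).$$

**Proposition 1.** Let Assumption 1 hold, and let $x(\tau)$ be the solution that is sampled only at $\tau=0$.

(i) If $\mu>\bar\mu$, then $V(x(\tau))\le e^{\mu\tau}V(x(0))$ for all $\tau\ge0$.

(ii) If $0\le\mu<\bar\mu$ and $h=\vartheta_\mu(0)$, then $e^{-\mu h}V(x(h))\le e^{-J_S(\mu)}V(x(0))$.

(iii) Let $0\le\mu<\bar\mu$ and $h=\vartheta_\mu(q)+X$, where $X$ is exponentially distributed with mean $q/(\gamma_{i(q)}^2-q^2)$, and $X=0$ if $q=0$. Then

$$\mathbb E\big[e^{-\mu h}V(x(h))\big]\le e^{-J_E(\mu)}V(x(0)).$$

*Proof.* See Appendix A.

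The proof uses the function $V+p(\tau)W^2$ of [4], [5], but changes the parameter set during the interval.

## IV. Sampling with optimal guarantees

### A. General idea

The number $\mu$ is an exchange rate between elapsed time and growth of $\log V$. By Proposition 1, one sample can lower $\log V-\mu t$ by $J_S(\mu)$, or by $J_E(\mu)$ in the mean. This suggests the values

$$\boxed{\ T_S=\inf_{0<\mu<\bar\mu}\frac{\Psi_\mu(0)}{\mu},\qquad T_E=\inf_{0<\mu<\bar\mu}\ \max_{p\ge0}\frac{\Psi_\mu(p)}{\mu}.\ }\tag{6}$$

Along a worst-case trajectory, $\log V-\mu t$ first falls by $J_E$ and then recovers until the net loss is $J_S$. The recovery can be timed to a sampling instant that is fixed in advance. It is of no use against a trigger that samples at the minimum. The random interval of Proposition 1(iii) removes its benefit as well.

### B. Choice of the sampling instants

Let $x(t_j+\tau)$ denote the solution without further samples after $t_j$. For $\delta>0$ put

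$$\ell_j(\tau)=\log\Big(\delta+\frac{V(x(t_j+\tau))}{V(x(t_j))}\Big),\qquad 0/0:=0 .$$

**Lemma 2.** The following objects can be chosen from $T$ and the parameters alone.

(i) For $0<T<T_S$, there is a finite list of intervals with mean above $T$ whose successive use multiplies $V$ by at most a constant smaller than one.

(ii) For $0<T<T_E$, there are $\delta,\kappa>0$ and a probability law $\Pi$ on an interval $[h_-,h_+]\subset(0,\infty)$ such that, for every loop in $\mathcal P$ and every $x(t_j)$,

$$\mathbb E_\Pi[h]\ge T+\kappa,\qquad\mathbb E_\Pi[\ell_j(h)]\le-2\kappa.\tag{7}$$

*Proof.* See Appendix B.

The law $\Pi$ is a finite mixture of point masses and truncated shifted exponential laws. We convert it into a deterministic trigger by Blackwell's approachability argument [14], in the form with virtual queues [15]. With $\eta_0=0\in\mathbb R^2$ and $d_j(\tau)=(\ell_j(\tau)+\kappa,\ T-\tau)$, set

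$$\begin{aligned}h_j&=\min\{\tau\ge h_-:\ \langle\eta_j,d_j(\tau)\rangle\le-\kappa\|\eta_j\|\},\\ t_{j+1}&=t_j+h_j,\qquad \eta_{j+1}=(\eta_j+d_j(h_j))_+ .\end{aligned}\tag{8}$$

The two components of $\eta_j$ record the deficits in decay and in elapsed time. This ETC mechanism monitors only $V(x(t))$.

### C. Stability and optimality results

**Theorem 1.**

(i) Every $T\in(0,T_S)$ is guaranteed by a fixed, periodically repeated schedule.

(ii) No certificate-based STC mechanism guarantees any $T>T_S$.

**Theorem 2.**

(i) Every $T\in(0,T_E)$ is guaranteed by the ETC mechanism (8), with intervals in $[h_-,h_+]$.

(ii) For every $T\in(0,T_E)$, independent intervals with law $\Pi$ have mean above $T$. For each loop in $\mathcal P$ and each initial state, they give $V(x(t))\to0$ exponentially, almost surely.

(iii) No mechanism guarantees any $T>T_E$.

(iv) Suppose that $\epsilon_i<2(L+\gamma_i)$ for all $i$, and let $T>T_E$. Then $\mathcal P$ contains a planar loop with globally Lipschitz $f$ whose solution is unbounded for every $x(0)\ne0$ and every sampling sequence with $\limsup_jt_j/j\ge T$.

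*Proof.* Theorem 1(i) and Theorem 2(i), (ii) are proved in Appendix C. The other statements are proved in Appendices D–F.

**Proposition 2.** We have $T_S\le T_E$, with equality if and only if the first infimum in (6) is attained at some $\mu\le2L$. If $\epsilon_i\le2(L+\gamma_i)$ for all $i$, then $T_E\le2T_S$.

*Proof.* See Appendix G.

For one parameter set, $\bar\mu=2(L+\gamma)$ and $J_S(\mu)=(\mu+\epsilon)T_{\max}(\gamma,L+\epsilon/2)$. This gives the following formula.

**Corollary 1.** If $n=1$, then

$$T_S=\Big(1+\frac{\epsilon}{2(L+\gamma)}\Big)\,T_{\max}\Big(\gamma,L+\frac\epsilon2\Big)<T_E.$$

**Remark 1.** Theorem 1(ii) uses that $\beta$ and $N_0$ are common to all loops. It does not prevent dynamic STC from doing better on a particular plant, as observed in [2], or after a plant-dependent learning phase. Theorem 2(iv) needs no uniformity. An STC mechanism with an exact model can predict (8), so its limit is $T_E$.

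**Remark 2.** The bound on $\epsilon_i$ in Theorem 2(iv) is mild. Suppose that $W$ is a norm and $\epsilon_i>\gamma_i$. Then (2) gives $H_i(x,0)\ge W(f(x,0))$. Along $\dot x=f(x,0)$, inequality (3) yields $\int_0^\infty e^{\epsilon_it}W^2(\dot x)\,dt\le V(x(0))$ and $x(t)\to0$. By Cauchy–Schwarz, $\epsilon_iW^2(x)\le V(x)$ for all $x$. Now (3) with $e=-x$ shows that the plant is asymptotically stable with $\hat x\equiv0$, so that it needs no feedback.

## V. Examples

**The integrator.** Let $\dot x=-\hat x$, $V=x^2$, $W=|e|$ and $H=|x+e|$. Assumption 1 holds with $L=0$ and $\epsilon=\gamma=1$. With $\mu=2q$,

$$J_E=(2q+1)\frac2{\sqrt3}\arctan\frac{\sqrt3}{2q+1}+\log\frac{q^2+q+1}{1-q^2}.$$

| Quantity | Value |
|---|---|
| Fall-back bound of [2] for this set | $2\pi/(3\sqrt3)\approx1.209$ |
| Sampling period bound of [5] | $\pi/2\approx1.571$ |
| $T_S$ | $\pi/\sqrt3\approx1.814$ |
| Exact limit of constant periods for this plant | $2$ |
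| $T_E$ | $\approx2.274$ |

For $q=0.72$, Proposition 1(iii) prescribes a waiting time of about $0.713$, followed by an exponential time with mean about $1.495$. The sequence $e^{jJ_E-\mu t_j}V(x(t_j))$ is a nonnegative supermartingale, and $\mu\,\mathbb Eh\approx3.179<J_E\approx3.276$. Hence $V(x(t_j))\to0$ almost surely. The parameter set alone thus certifies the mean interval $2.208$, at which a constant period destabilizes this plant.

**The size of the gap.** For $L=0$, $\gamma=1$ and $\epsilon=2$, we obtain $T_S=2$ and $T_E=\min_{0<q<1}(1+\operatorname{artanh}q)/q\approx2.62$. The factor $2$ in Proposition 2 therefore cannot be lowered to $1.3$.

**Many parameter sets.** Let $L=0$ and $\epsilon_i=\gamma_i=2^{n-i}$. Then $\bar\mu=2$, and $\omega\ge1/(3\gamma_i)$ on $[\gamma_i/2,\gamma_i]$. Hence

$$T_S\ge n/12 .$$

Every interval chosen by the mechanism of [2] is below $\pi/2$, for every $n$.

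Sharper bounds for the individual sets would not close this gap. Suppose that $V(x(h))\le e^gV(x(0))$ holds for all loops satisfying set $i$ alone. Lemma 3(a) and the construction of Appendix E, applied to one arc with $\mu\uparrow2$ and $\kappa\downarrow0$, give

$$g\ge2h-(2+\gamma_i)\frac{2\pi}{3\sqrt3\,\gamma_i}\ge2h-\frac{2\pi}{\sqrt3}.$$

Multiplying such bounds certifies an average interval of at most $\pi/\sqrt3$, even if the set changes from one interval to the next.

## VI. Summary and outlook

For global parameter sets with common $V$, $W$ and $L$, the limits of uniformly guaranteed average sampling intervals are given by (6). Certificate-based STC and fixed schedules share the limit $T_S$. ETC and model-based mechanisms share the limit $T_E$, which random sampling approaches in the almost sure sense. The best constant in Proposition 2 remains open, as do the exact limits for set-dependent $W$ and $L$ and for local assumptions.

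## Appendix

### A. Proofs of Lemma 1 and Proposition 1

*Lemma 1.* Let $A_i(p)=p^2+(2L-\mu)p+\gamma_i^2$. Its minimum over $p\ge0$ is $\gamma_i^2-q^2$. Since $\mu<\bar\mu$, there is $\bar r>0$ with

$$A_i(p)\bar r\ge(\gamma_i^2-q^2)\bar r\ge\mu+\epsilon_i\quad\text{for all }i,p .$$

This proves the positivity claims and $R\le\bar r$. If $q>0$, then $A_i=(p-q)^2+\gamma_i^2-q^2$. If $q=0$, then $A_i$ is increasing. The regularity and monotonicity claims now follow from (5).

The inequality $A_i(p)R(p)\ge\mu+\epsilon_i$ holds by definition if $\mu+\epsilon_i>0$. For the other indices, $A_i(p)r\ge\mu+\epsilon_i$ holds at $r=0$ and at $r=\bar r$, hence at $r=R(p)$. Equality holds for $i=i(p)$. So this index minimizes $\gamma_i^2R(p)-\epsilon_i$. ∎

*Proposition 1.* The generalized gradient of a locally Lipschitz function is the convex hull of the limits of gradients taken outside any given null set [16, Thm. 2.5.1]. Thus (2) and (3) bound $\dot W$ and $\dot V$ along solutions at almost all times. For $U=V+p(\tau)W^2$ with $p\ge0$ locally Lipschitz, the inequality $2pWH_i\le H_i^2+p^2W^2$ gives

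$$\dot U\le-\epsilon_iV+(p^2+2Lp+\gamma_i^2+\dot p)W^2\quad\text{for every }i.\tag{9}$$

(i) Take $p\equiv q$. Then

$$\dot U-\mu U\le\min_i\{(\gamma_i^2-q^2)W^2-(\mu+\epsilon_i)V\}\le0$$

by the definition of $\bar\mu$, and by continuity if $VW=0$. Also $U(0)=V(x(0))$. In particular, solutions do not escape in finite time.

(ii) Let $p(\tau)$, $0<\tau\le\vartheta(0)$, be the inverse of $\vartheta$. It satisfies $\dot p=-D_{i(p)}(p)$. As $\tau\downarrow0$, we have $p=O(1/\tau)$ and $W=O(\tau)$, so $U\to V(x(0))$. With $i=i(p)$, (9) reads $\dot U\le-\epsilon_{i(p)}U$. Changing the variable of integration from $\tau$ to $p$ gives

$$e^{-\mu\tau}U(\tau)\le\exp\Big(-\int_{p(\tau)}^\infty\omega\Big)V(x(0)).\tag{10}$$

At $p=0$ this is (ii). It is also (iii) if $q=0$.

(iii) Let $q>0$, $i=i(q)$, $\tau_0=\vartheta(q)$ and $m=q/(\gamma_i^2-q^2)$. Put

$$\sigma=\mu+1/m=(q^2+2Lq+\gamma_i^2)/q .$$

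Keep $p\equiv q$ after $\tau_0$. Then (9) gives $\dot U\le\sigma U-(\sigma+\epsilon_i)V$. Since $U\ge0$ and $m(\sigma+\epsilon_i)=1+qR(q)$,

$$\mathbb E\big[e^{-\mu X}V(x(\tau_0+X))\big]=\frac1m\int_0^\infty e^{-\sigma s}V(x(\tau_0+s))\,ds\le\frac{U(\tau_0)}{1+qR(q)}.$$

Combine this with (10) at $\tau_0$. ∎

### B. Proof of Lemma 2

In case (i), let $J=J_S$ and $h_\mu=\vartheta_\mu(0)$. In case (ii), let $J=J_E$ and let $h_\mu$ be the mean of the interval in Proposition 1(iii). Let $\mathcal A\subset\mathbb R^2$ consist of the points

$$(h_\mu,\ \mu h_\mu-J(\mu)),\quad0\le\mu<\bar\mu,\qquad\text{and}\qquad(h,\mu h),\quad h>0,\ \mu>\bar\mu .$$

We claim that a finite convex combination $(h,g)$ of these points has $h>T$ and $g<0$.

Otherwise, separation gives $a,b\ge0$, not both zero, with $a(h-T)\le bg$ on $\mathcal A$. Since $h$ is unbounded, $b>0$, and we take $b=1$. The point with $\mu=0$ has $g<0$, so $a>0$. The points $(h,\mu h)$ with $h\to\infty$ give $a\le\bar\mu$. For $0<\mu<a$ we obtain

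$$J(\mu)\le aT-(a-\mu)h_\mu\le aT.$$

Letting $\mu\uparrow a$ gives $\inf J(\mu)/\mu\le T$, a contradiction.

In case (i), make the weights rational and repeat each interval accordingly. Proposition 1(i), (ii) gives the contraction.

In case (ii), each point of the combination represents a law with $\mathbb E[e^{-\mu h}V(x(h))]\le e^{-J}V(x(0))$, where $J=0$ for the points with $\mu>\bar\mu$. Condition this law on $h\le h_+$, an event of probability $P$. By Jensen's inequality, the conditioned law satisfies

$$\mathbb E\,\ell_j(h)\le\mu\,\mathbb Eh+\log(\delta+e^{-J}/P).$$

As $h_+\to\infty$ and $\delta\to0$, the mean and this bound converge to the coordinates of the point. Mixing the finitely many conditioned laws gives (7). ∎

### C. Proofs of Theorem 1(i) and Theorem 2(i), (ii)

By Proposition 1(i), $V$ grows by at most a uniform factor over a time span of bounded length. Theorem 1(i) therefore follows from Lemma 2(i).

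Consider (8). By (7), $\mathbb E_\Pi\langle\eta_j,d_j(h)\rangle\le-\kappa\|\eta_j\|$. Since $d_j$ is continuous, $h_j$ exists and $h_j\le h_+$. By Proposition 1(i) and $\ell_j\ge\log\delta$, there is a uniform bound $\|d_j(h_j)\|\le B$. Hence

$$\|\eta_{j+1}\|\le\|\eta_j\|+B,\qquad\|\eta_{j+1}\|^2\le\|\eta_j\|^2-2\kappa\|\eta_j\|+B^2 .$$

By induction, $\|\eta_j\|\le M:=B+B^2/(2\kappa)$. Since $\sum_{l<j}d_l(h_l)\le\eta_j$ componentwise,

$$V(x(t_j))\le e^{M-\kappa j}V(x(0)),\qquad jT-M\le t_j\le jh_+ .$$

This implies (4).

For independent intervals with law $\Pi$, the variables $\ell_j(h_j)$ are uniformly bounded and have conditional mean at most $-2\kappa$. The strong law for bounded martingale differences gives $\limsup_j\frac1j\log V(x(t_j))\le-2\kappa$ almost surely. Since the intervals are bounded, Theorem 2(ii) follows. ∎

### D. Worst-case profiles

We first construct the time courses that $V$ and $W$ will follow. For $\varrho\ge0$ and $\nu\in\mathbb R$, let $Y(\varrho,\nu)$ be the solution of

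$$Y+\big(\nu+(Y/2-L)\varrho\big)_+^2=k(\varrho^2).$$

The left side increases in $Y$ with slope at least one, so $Y$ is well defined and continuous.

Fix $\mu\in(0,\bar\mu)$ and $\kappa\in(0,\mu/2)$. Put $r_*=R(q)$ and $\tau_0=\vartheta(q)$. A *profile* is a pair of smooth functions $\varrho\ge0$ and $y$ with $\varrho(0)=y(0)=0$ and $\dot y\le Y(\varrho,\dot\varrho)-\kappa$. For a profile, $v=e^y$ and $w=\varrho e^{y/2}$ satisfy

$$\dot v+(\dot w-Lw)_+^2\le\min_i(\gamma_i^2w^2-\epsilon_iv)-\kappa v.\tag{11}$$

**Lemma 3.** There are $C,c>0$, independent of $h$ and $a$ below, such that the following profiles exist with $\varrho,|\dot\varrho|,|\dot y|\le C$.

(a) For each $h>0$, there is a profile on $[0,h]$ with $y(h)\ge(\mu-2\kappa)h-J_S-\kappa$.

(b) For each integer $a\ge2$, there is a profile on $[0,\infty)$ with $y(\tau)\ge(\mu-2\kappa)\tau-J_E-\kappa$ for all $\tau$. It has the form $\varrho=\sqrt{r_*}\,s^a$ with $s$ smooth. On $[0,\tau_0)$, $\dot s>0$ and $s\ge c\tau$. On $[\tau_0,\infty)$, $s=1$ and $\dot y$ is a positive constant.

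*Proof. Step 1: an extremal.* Let $p(\tau)$ be the inverse of $\vartheta$, and put

$$u=\exp\Big(\mu\tau-\int_p^\infty\omega\Big),\qquad w^2=\omega(p)u,\qquad v=u-pw^2=e^{\mu\tau-\Psi(p)} .$$

Where $i=i(p)$ is constant, we have $\dot u=-\epsilon_iu$ and $\frac{d}{d\tau}\log\omega(p)=2p+2L+\epsilon_i$. Therefore

$$\dot w=(L+p)w,\qquad\dot v=-\epsilon_iv+(\gamma_i^2-p^2)w^2 .$$

Moreover $w^2/v=R(p)$. By Lemma 1, the functions $\varrho=\sqrt{R(p)}$ and $y=\mu\tau-\Psi(p)$ thus satisfy $\dot y=Y(\varrho,\dot\varrho)$. They tend to zero as $\tau\downarrow0$. They are Lipschitz because $R$ and $p^2R$ are bounded. Lemma 1 also gives $k(r_*)=\mu+q^2r_*$, that is, $Y(\sqrt{r_*},0)=\mu$.

*Step 2: adjusting the duration.* For (b), follow the extremal until $\tau_0$ and keep $\varrho=\sqrt{r_*}$ afterwards. This $\varrho$ is nondecreasing, and $\int_0^\tau Y\ge\mu\tau-J_E$ for all $\tau$.

For (a) with $h\ge\vartheta(0)$, insert a constant piece of length $h-\vartheta(0)$ at $\tau_0$. Then $\int_0^hY=\mu h-J_S$.

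For (a) with $h<\vartheta(0)$, delete the piece on which $b'\le p<b$, where $b\ge q$ and $b'=(2q-b)_+$. Either $R(b')=R(b)$, or the deleted piece is the final one. So $\varrho$ remains Lipschitz with the same constant. The remaining duration decreases continuously from $\vartheta(0)$ to $0$ as $b$ increases, and we choose $b$ so that it equals $h$. Since $R\ge R(b)$ on $[b',b]$,

$$\int_0^hY-\mu h+J_S=\Psi(b')-\Psi(b)=\int_{b'}^b\Big(\frac{R(p)}{1+pR(p)}-\frac{R(b)}{1+pR(b)}\Big)dp\ge0 .$$

*Step 3: smoothing.* If $\varrho$ is approximated uniformly, with uniformly bounded derivatives that converge almost everywhere, then the integrals of $Y$ converge uniformly on bounded intervals.

In (a), extend $\varrho$ by zero to the left and mollify with a kernel that averages past values.

In (b), first approximate $\dot\varrho$ by a smooth function with the same integral that is positive on $[0,\tau_0)$ and zero afterwards. Do this independently of $a$, and let $c_0>0$ be its minimum on $[0,\tau_0/2]$. Then multiply $\dot\varrho$ by $\lambda(\tau/(\tau+\zeta))^{a-1}$, where $0<\zeta\le\tau_0$ and $\lambda\ge1$ restores the integral. As $\zeta\to0$, we have $\lambda\to1$, so we may assume $\lambda\le2$. The new $\varrho$ is $\tau^a$ times a smooth positive function, and

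$$\varrho(\tau)\ge\frac{2\tau_0c_0}{a}\Big(\frac{\tau}{4\tau_0}\Big)^a\quad\text{on }[0,\tau_0].$$

Hence $s=(\varrho/\sqrt{r_*})^{1/a}$ has the stated properties, with $c$ independent of $a$.

Make these approximations fine enough that the integrals of $Y$ change by at most $\kappa$. Finally, choose a smooth $y$ with $y(0)=0$ and $Y-2\kappa\le\dot y\le Y-\kappa$. In (b), take $\dot y=\mu-3\kappa/2$ on $[\tau_0,\infty)$. ∎

### E. Proofs of Theorem 1(ii) and Theorem 2(iii)

Let $J=J_S$ or $J=J_E$, respectively. Suppose that a mechanism of the respective type guarantees $T>\inf J(\mu)/\mu$ with $\beta$ and $N_0$. Choose $\mu$ and $\kappa$ with $(\mu-2\kappa)T>J(\mu)+\kappa$, and then $\bar t$ with

$$(\mu-2\kappa)\bar t-(N_0+\bar t/T)(J(\mu)+\kappa)>\log\beta(1,0).\tag{12}$$

*Step 1: the functions $V$ and $W$.* On $\mathbb R^3$, for $\theta>0$, let

$$W(e)=\max\{-e_2,\ \theta\|e\|\},\qquad V(x)=\max\{x_1^2,\ \epsilon_1W^2(x)\}.$$

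Where $V$ is differentiable, call a velocity $\xi$ *admissible* at $(x,e)$ if

$$\langle\nabla V(x),\xi\rangle+\big(W(-\xi)-LW(e)\big)_+^2\le\min_i\big(\gamma_i^2W^2(e)-\epsilon_iV(x)\big).\tag{13}$$

Since $W$ is sublinear, this condition is convex in $\xi$, and $\langle\nabla W(e),-\xi\rangle\le W(-\xi)$. Every smooth admissible field $f$ therefore satisfies Assumption 1 with $H_i=(W(-f)-LW(e))_+$.

The velocity $\xi=-\epsilon_1x$ is always admissible. Indeed, by homogeneity the left side of (13) is at most $-2\epsilon_1V+\epsilon_1^2W^2(x)\le-\epsilon_1V$.

*Step 2: arcs.* For a profile from Lemma 3 and a held state with $\hat x_1>0$ and $\hat x_2\ge0$, consider the arc

$$x(\tau)=\big(\hat x_1\sqrt{v(\tau)},\ \hat x_2+\hat x_1w(\tau),\ \hat x_3+\tau\big).\tag{14}$$

Along it, $x_2\ge0$, and $|\dot x_1|+|\dot x_2|\le C'x_1$ with $C'$ depending only on $C$. All concatenations of arcs that start at $(1,0,0)$ and last at most $\bar t$ thus stay in one compact box $\mathcal B\subset\{x_1>0,\ x_2\ge0\}$.

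By the same bounds, we can fix $\theta$ so small that

$$\epsilon_1\theta^2\|x\|^2<x_1^2,\qquad\theta^2\|\dot x\|^2<\kappa x_1^2$$

on every arc that starts in $\mathcal B$ and lasts at most $\bar t$. Near such an arc, $V=x_1^2$. On it, $W(e)\ge\hat x_1w$ and

$$\big(W(-\dot x)-LW(e)\big)_+^2\le\hat x_1^2(\dot w-Lw)_+^2+\theta^2\|\dot x\|^2 .$$

By (11), its velocity satisfies (13) strictly. The functions $V$ and $W$ are now fixed, before any sampling instant has been computed.

*Step 3: choice of the arcs.* For Theorem 2(iii), use the profile of Lemma 3(b), with $a=2$, for all $\hat x\in\mathcal B$ and $\tau\in[0,\bar t]$.

For Theorem 1(ii), run the mechanism from $x(0)=(1,0,0)$. When it announces $t_{j+1}$, use Lemma 3(a) with $h=\min\{t_{j+1},\bar t\}-t_j$, and return the endpoint of (14) as the next sample. This is possible because the mechanism does not use $f$. Stop when time $\bar t$ is reached or the number of samples exceeds $N_0+\bar t/T$. The result is a finite family of arcs whose held states have distinct third coordinates $t_j$.

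*Step 4: the plant.* In both cases the pairs $(x(\tau),\hat x)$ form a compact set $\mathcal C\subset\mathbb R^6$. Extend the profiles smoothly past their endpoints, differentiate (14), and substitute $\tau=x_3-\hat x_3$. In the STC case, use the $j$th profile when $\hat x_3$ is near $t_j$. This defines a smooth field $F_1(x,\hat x)$ near $\mathcal C$. By Step 2, it is admissible on a neighborhood of $\mathcal C$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in that neighborhood and equal to one on $\mathcal C$. Then

$$f=\chi F_1-(1-\chi)\epsilon_1x,\qquad \hat x=x+e,$$

is smooth and admissible, so it defines a loop in $\mathcal P$. Its solution from $(1,0,0)$ follows the chosen arcs. Either $N(\bar t)>N_0+\bar t/T$, or Lemma 3 and (12) give $V(x(\bar t))>\beta(1,0)$. Since $V(x(0))=1$, both alternatives contradict (4). ∎

### F. Proof of Theorem 2(iv)

Choose $\mu$ and $\kappa$ with $(\mu-2\kappa)T>J_E(\mu)+\kappa$. Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $a$, we take

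$$V=|x|^{2a},\qquad W=\sqrt{r_*}\,|e|^a,\qquad f(x,e)=x\,\varphi(e/x),\qquad f(0,e)=0,$$

with $\varphi:\mathbb C\to\mathbb C$ smooth and compactly supported. Such an $f$ is positively homogeneous of degree one and smooth away from $(0,0)$, hence globally Lipschitz.

Put $z=e/x$, $s=|z|$ and $r=W^2/V=r_*s^{2a}$. With $H_i=(\dot W-LW)_+$, Assumption 1 is trivial at $x=0$. Elsewhere it reduces to

$$2a\operatorname{Re}\varphi+\big(-a\sqrt{r_*}\,s^{a-2}\operatorname{Re}(\bar z\varphi)-L\sqrt r\big)_+^2\le k(r).\tag{15}$$

The left side is convex in $\varphi$, and both sides are continuous in $(z,\varphi)$.

*Step 1: for large $a$, (15) is strictly feasible at every $z$.* Try $\varphi=-b/a$ with $b\ge0$. For $z\ne0$, the left side is at most $-2b+r(b/s-L)_+^2$.

- For $r\le r_*$ we have $r/s^2\le\sqrt{r_*r}$, and $k(r)\ge-\epsilon_1$. So $b=\epsilon_1$ works for $0\le r\le r_1$, with $r_1>0$ independent of $a$.
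- Choose $r_2>r_1$ with $k(r_2)>0$. For $r\ge r_2$, the value $b=0$ works.
- On $[r_1,r_2]$, take $b=L+1/r$. As $a\to\infty$, we have $s\to1$ uniformly, and the bound tends to $-2L-1/r$. This is smaller than $k(r)$, because $\gamma_i^2r+1/r\ge2\gamma_i>\epsilon_i-2L$.

*Step 2: the worst-case arc.* Take the profile of Lemma 3(b) and put $d=e^{-y/(2a)}$. On $[0,\tau_0]$ we have $|y|\le C\tau$ and $s\ge c\tau$. So $|1-d|\le s/2$ there for large $a$. After $\tau_0$, $s=1$ and $d$ decreases to zero. For each $\tau>0$ there is therefore a unique $z(\tau)$ in the open upper half-plane with

$$|z|=s,\qquad|1+z|=d .$$

With $z(0)=0$, this curve is smooth also at $\tau=0$. Indeed,

$$\operatorname{Re}z=\frac{d^2-1-s^2}{2},\qquad\operatorname{Im}z=\tau\sqrt{(s/\tau)^2-(\operatorname{Re}z/\tau)^2},$$

and the radicand is smooth with value $\dot s(0)^2-\dot d(0)^2>0$ at zero. The curve is injective and regular, since $\dot s>0$ before $\tau_0$ and $\dot d<0$ from $\tau_0$ on. It approaches $-1$ along the unit circle, so its closure is a compact embedded smooth arc.

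On the curve, prescribe $\varphi=-\dot z/(1+z)$. On the circular part, with $z=-e^{-\mathrm i\alpha}$, this equals

$$\frac{\dot y}{2a}\Big(1-\mathrm i\tan\frac\alpha2\Big),$$

which is smooth up to the endpoint $\alpha=0$. The trajectory $x=\hat x/(1+z(\tau))$ satisfies $e=zx$, $\dot x=x\varphi$, $V=V(\hat x)v$ and $W^2=V(\hat x)w^2$. By (11), inequality (15) holds with margin $\kappa$ on the closed arc.

*Step 3: gluing.* Extend $\varphi$ smoothly to a neighborhood of the arc on which (15) still holds. By Step 1, every other point has a neighborhood, disjoint from the arc, on which a constant satisfies (15). Outside a large disk we use the constant zero. A partition of unity and convexity now give the required $\varphi$.

After every sample $z$ is reset to zero, and the solution follows the arc. Hence, for every sampling sequence and every $x(0)\ne0$,

$$\log\frac{V(x(t_j))}{V(x(0))}\ge(\mu-2\kappa)t_j-j\,(J_E(\mu)+\kappa).$$

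The right side is unbounded above if $\limsup_jt_j/j\ge T$. ∎

### G. Proof of Proposition 2

Since $\log(1+qR(q))=\int_0^q(p+1/R(q))^{-1}dp$, we have

$$J_S=\int_0^\infty\frac{dp}{p+1/R(p)},\qquad J_E=\int_0^\infty\frac{dp}{p+1/R(\max\{p,q\})}.\tag{16}$$

Thus $J_S\le J_E$, with equality for $\mu\le2L$. This proves $T_S\le T_E$ and the sufficiency of the condition for equality.

For $q>0$, (5) gives $1/R(p)\ge1/R(q)+(p-q)^2/(\mu+\epsilon_1)$. Using $\omega\ge(\mu+\epsilon_1)/D_1$ and $q<\gamma_1$, we obtain

$$J_E-J_S\ge\int_0^q\omega(p)^2\,\frac{(p-q)^2}{\mu+\epsilon_1}\,dp\ge\frac{\epsilon_1q^3}{3D_1(\gamma_1)^2}.$$

Suppose that $T_E=T_S$. A minimizing sequence for $J_E/\mu$ is then minimizing for $J_S/\mu$ and has $q_\mu\to0$. Its cluster points are at most $2L$. They are positive, because $J_S(\mu)\ge J_S(0)>0$. Since $J_S$ is continuous on $[0,\bar\mu)$ by dominated convergence, they minimize $J_S/\mu$.

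For the factor two, it suffices to prove $J_E(\mu/2)\le J_S(\mu)$ for $0<\mu<\bar\mu$. Let $q'=q_{\mu/2}$. For $p\ge q'$, the integrands in (16) are ordered as required, because $R_{\mu/2}\le R_\mu$.

It remains to treat $p<q'$. Then $q'=\mu/4-L>0$. Let $i$ be a maximizer for $R_{\mu/2}(q')$. Lemma 1 gives $q'\le q_\mu/2<\gamma_i/2$. With $\epsilon_i\le2L+2\gamma_i$, it follows that

$$(\mu+\epsilon_i)q'^2\le(\mu+2L)\frac{\gamma_i^2}4+\gamma_i^2q'\le\frac{\mu\gamma_i^2}2 .$$

Rearranging gives, for $0\le p\le q'$,

$$R_{\mu/2}(q')=\frac{\mu/2+\epsilon_i}{\gamma_i^2-q'^2}\le\frac{\mu+\epsilon_i}{\gamma_i^2}\le R_\mu(0)\le R_\mu(p).$$

By (16), $J_E(\mu/2)\le J_S(\mu)$, and hence $T_E\le2T_S$. ∎
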